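# Towards Optimal Tweet Sampling: The Price of a Uniform Sample from Keyword Filters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Applications that analyze tweets often need a larger uniform sample than the platform gives away. The usual remedy is a random walk driven by keyword queries, whose outputs are dependent and whose cost depends on mixing. In this paper, we ask how many queries such a sample really costs. The corpus has $n$ tweets, each containing between 1 and $L$ of $K$ known keywords. Keyword volumes are unknown, and a query returns a uniformly random tweet containing a chosen keyword. We define an explicit price $\mathrm{OPT}$ and prove two bounds. First, for fixed $L$, sampling fractions and $\delta>0$, a sample of the desired fraction that is jointly uniform up to total variation error $\varepsilon$ can be drawn with $\mathrm{OPT}+\delta n+K\,\mathrm{polylog}(n/\varepsilon)$ queries, with probability $1-\varepsilon$. No mixing or connectivity is assumed. Second, when any fixed corpus is scaled up by repeating its keyword pattern, no adaptive sampler whose error vanishes on all corpora can save $\delta n$ queries on $\mathrm{OPT}$. Our main tool converts the Fisher information of exponential-family observations into independent coin tosses with almost no loss. It allows nearly as many unknown parameters as observations, provided that rough estimates are known and that each observation and coin depends analytically on a few parameters.

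## 1. INTRODUCTION

Social media platforms expose their data through narrow interfaces. In the setting of Li, Wang and Chang [17], Twitter gives away about 1% of all tweets through a *sample* API, and returns tweets containing a chosen keyword through a *filter* API. Their monitor selects keywords from a uniform sample, and 1% is often too little. They therefore pose the *tweet sampling* problem, which is to enlarge the uniform sample using the biased API.

Their solution walks on a graph that joins tweets sharing a keyword. They show that a tweet drawn at stationarity can be made uniform. This leaves open how dependent the outputs are and how many calls are necessary. A full solution should have three properties.

- *Jointly uniform*: the output should be close to a uniformly random subset, since the usual confidence intervals need more than correct marginals.
- *Optimal*: it should use the fewest calls possible for the corpus at hand, including the leading constant.
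- *Scalable*: it should tolerate a vocabulary that is almost as large as the corpus.

These properties are hard to obtain because the filter API hides volumes. *E.g.*, suppose that every tweet contains either "police" or "football", but not both. No walk crosses between the two topics without spending a free sample. Yet a uniform sample of $N$ tweets must get their proportions right to within about $1/\sqrt N$, and must even have the right fluctuations. With $K$ keywords, there are $K$ such quantities to get right at once.

**Price Formula** Our first contribution, in Sec. 3, is a formula for the price. Filter calls reveal volumes in two ways, through *overlaps* between keywords and through *repeats* of the same tweet. We combine both in one quadratic form. The price $\mathrm{OPT}$ is the cost of the cheapest allocation of calls that sees enough tweets and makes this form dominate the information in a uniform sample.

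**Information Conversion** Having enough information does not yet produce a sample. Our second contribution, in Sec. 4, is a general theorem that does produce it. We store information in a Gaussian "reservoir", and after each use we restore its Gaussian law by a rejection step on a small piece of it. Approximation errors thus become a small loss of information, rather than an error in the output. The theorem is effective for up to $n/\mathrm{polylog}(n)$ parameters.

**Sampler and Lower Bound** Our third contribution, in Sec. 5, is a sampler that pays $\mathrm{OPT}+\delta n+K\,\mathrm{polylog}(n/\varepsilon)$ on every corpus with bounded tweet length. We also show that $\mathrm{OPT}$ is a first-order lower bound for adaptive samplers whenever a fixed corpus is scaled up.

**Case Study** In Sec. 6, we evaluate the formula. For a connected corpus and thin samples, an additional tweet costs one *relaxation time* of the best admissible reweighting of the tweet graph, with no logarithmic burn-in factor. For tweets of equal length, we find the exact worst-case price. *E.g.*, going from 1% to 2% costs at most about 13 calls per additional tweet, to first order, however disconnected the corpus is.

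Our results count API calls in an idealized model. The sampler chooses its allocation by a search that is exponential in $K$, and its polylogarithmic term is large. The lower bound is for fixed $K$, whereas the upper bound holds for all $K$.

## 2. RELATED WORK

Our work draws on sampling through restricted interfaces, capture–recapture estimation, and the comparison of statistical experiments.

**Sampling through restricted interfaces** is usually done with Markov chains and rejection sampling. Bar-Yossef and Gurevich [4] sample from a search index in this way, and [17] adapts the approach to tweets. Chierichetti and Haddadan [8] prove a worst-case lower bound for sampling one vertex of a graph. Eden *et al.* [10] show that the cost of sampling many edges can grow as the square root of their number. The filter API is a restricted conditional sampling oracle [6]. With such oracles, Fotakis *et al.* [12] draw perfect samples and Kleinberg *et al.* [15] learn distributions. To our knowledge, no earlier work determines the leading constant for a large sample from a given corpus.

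**Capture–recapture estimation** infers the size of a population from repeats [9]. We borrow from Huggins [14] the idea of conditioning on the set of individuals seen. That literature estimates parameters, while we must reproduce the whole law of a sample.

**Comparison of experiments** shows that, locally and in fixed dimension, Fisher information decides whether one large experiment can simulate another [16]. Quantitative versions degrade with the dimension. *E.g.*, Carter's bound between a $K$-cell multinomial and a Gaussian experiment is of order $K\log K/\sqrt n$ [7]. Sample amplification [3, 2] enlarges a sample without a second oracle, in part by manipulating sufficient statistics. Our conversion theorem allows a vanishing fraction of extra information, and in exchange it reaches nearly linear dimension.

Several of our ingredients are known. Rejection steps that produce Gaussians appear in average-case reductions [5]. Keeping the state in a known conditional law is the principle of the randomness recycler [11]. Hermite polynomials as unbiased estimators and Lindeberg's moment matching are classical. What is new is their combination into a reservoir that loses almost no information.

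## 3. OVERVIEW

In this section, we fix the model, define the price, and state our main theorems.

**Twitter APIs** Let $T$ be a set of $n$ tweets over known keywords $1,\dots,K$. As in [17], $M(t)$ is the set of keywords in tweet $t$, and $V(k)$ is the set of tweets containing $k$. We assume $n_k=|V(k)|\ge1$. Every $M(t)$ belongs to a known family $\mathcal A$ of nonempty sets of size at most $L$. If nothing more is known, $\mathcal A$ contains all such sets. Note that $K\le\sum_kn_k\le Ln$.

- **Sample** can be called once, for free. It returns each tweet independently with a known probability $\rho_0\ge0$.
- **Filter**$(k)$ costs one call. It returns an independent uniform element of $V(k)$.

A sampler does not know $n$ or the $n_k$. From a returned tweet, it learns only $M(t)$ and which earlier answers, if any, were the same tweet. It may output only tweets it has received. Computation over the reals is free.

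**Problem Abstraction** Fix $\rho\in(\rho_0,1)$. A *$\rho$-sample* is a random set $S\subseteq T$ with $|S|\ge\rho n$ that is uniformly distributed given its size.

**Tweet Sampling Problem** *Using as few filter calls as possible, output a set whose law is within total variation distance $\varepsilon$ of that of a $\rho$-sample.*

We call $\varepsilon$ the *error*. A run that does not halt counts as an error.

**The Price** A *plan* is a vector $\lambda\in[0,\infty)^K$, which stands for making $\lambda_kn_k$ calls on keyword $k$. For a set $A$ of keywords, put
$$\lambda(A)=\sum_{k\in A}\lambda_k,\qquad q(A)=1-(1-\rho_0)e^{-\lambda(A)},\qquad \theta(A)=\frac{q(A)}{1-q(A)}.$$
When the numbers of calls are Poisson, $q(A)$ is the probability of seeing a given tweet with keyword set $A$, and $\theta(A)$ gives the odds. We write $\lambda(t),q_t,\theta_t$ when $A=M(t)$, and put $r=\rho/(1-\rho)$.

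For $f\in\mathbb R^T$, let $\bar f$ be its mean on $T$ and $\bar f_k$ its mean on $V(k)$. With $\psi(y)=e^y/(1-\rho_0)-1-y$, define
$$Q_\lambda(f)=\sum_t\theta_tf_t^2-\sum_k\lambda_kn_k\bar f_k^{\,2}=\sum_k\lambda_k\sum_{t\in V(k)}(f_t-\bar f_k)^2+\sum_t\psi(\lambda(t))f_t^2.\tag{1}$$
On the right, the first sum measures overlaps. The second measures repeats and the free sample. For $y\ge0$, we have $\psi(y)\ge0$ and $\psi'(y)\ge y$.

A plan is *sufficient* if

- **(C1)** $\theta(A)\ge r$ for all $A\in\mathcal A$, and
- **(C2)** $Q_\lambda(f)\ge r\sum_t(f_t-\bar f)^2$ for all $f\in\mathbb R^T$.

The *price* is
$$\mathrm{OPT}(T)=\min\Big\{\sum_k\lambda_kn_k:\ \lambda\text{ is sufficient}\Big\}.$$
Let $\Lambda>0$ solve $\psi(\Lambda)=r$. The constant plan $\lambda_k=\Lambda$ is sufficient, so $\mathrm{OPT}\le L\Lambda n$. The sufficient plans form a closed set, so the minimum is attained.

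THEOREM 3.1. *Fix $L,\rho_0,\rho$ and $\delta\in(0,1)$. There are a constant $C$ and a sampler with a parameter $\ell$ such that the following holds for every corpus and every $\varepsilon\in(0,\frac12)$ with $\ell\ge C\ln(n/\varepsilon)$. The sampler has error at most $\varepsilon$, and with probability at least $1-\varepsilon$ it makes at most*
$$\mathrm{OPT}(T)+\delta n+K\ell^{17}$$
*filter calls.*

THEOREM 3.2. *Fix $\rho_0,\rho,\mathcal A$ and a corpus $T_1$. Let $T_j$ contain $j$ distinct copies of each tweet of $T_1$, and let $n=|T_j|$. Then $\mathrm{OPT}(T_j)=j\cdot\mathrm{OPT}(T_1)$. For each $j$, take any adaptive sampler, which may depend on $T_1$ and $j$. Suppose that its largest error over corpora with at most $2n$ tweets tends to 0. Then, for every $\delta>0$, the probability that it makes at most $\mathrm{OPT}(T_j)-\delta n$ calls on $T_j$ tends to 0.*

**Framework** If the volumes were known, we would execute a plan and keep each seen tweet with probability $\rho/q_t$. Instead, we have only rough estimates $\hat n_k$, so these probabilities depend on the unknown vector $u_k=\ln(\hat n_k/n_k)$. The number of times each tweet was returned gives clues about $u$. Our task is to turn the clues into independent coins with the correct, unknown biases.

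## 4. INFORMATION CONVERSION PROBLEM

We first solve this task in general form. In this section, $d$ and $B$ are constants, $O(\cdot)$ may depend on them, and $\ell$ is sufficiently large in terms of them. We write $|\cdot|$ for the Euclidean norm of a vector.

The unknown is a vector $u\in\mathbb R^K$ with $\|u\|_\infty\le\ell^{-3}$. There are $n$ items. Item $i$ has a known matrix $P_i$ with $K$ columns and at most $d$ rows, each of 1-norm at most 1. It depends on $u$ only through $v=P_iu$, and it has two parts.

- A *clue* $\xi_i$ is given to us. Its law is proportional to $e^{v\cdot\xi}\nu_i(d\xi)$, where $\nu_i$ is a known probability law with $\int e^{2|\xi|}d\nu_i\le B$. The clues are independent.
- A *coin* of bias $\pi_i(v)$ is requested from us. The known function $\pi_i$ is real on real arguments. It is holomorphic and bounded by $B$ on the polydisc $\|v\|_\infty\le1/B$, and $\pi_i(0)\in[1/B,1-1/B]$.

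At $u=0$, the Fisher information of the clues and of the coins is
$$J_{\rm in}=\sum_iP_i^\top\mathrm{Cov}(\nu_i)P_i,\qquad J_{\rm out}=\sum_iP_i^\top\frac{\nabla\pi_i(0)\nabla\pi_i(0)^\top}{\pi_i(0)(1-\pi_i(0))}P_i .$$
For a known matrix $\Sigma\succeq0$, a *reservoir of size $\Sigma$* is a vector with law $G(\Sigma)=N(\Sigma u,\Sigma)$. Its Fisher information is $\Sigma$.

THEOREM 4.1. *There is a diagonal matrix $\Gamma\succeq0$, determined by the $P_i$ and $\ell$, with $\mathrm{tr}\,\Gamma\le dn\ell^{-5/4}+K\ell^{15}$ and the following property. Let $D\succeq0$ satisfy $J_{\rm in}+D\succeq J_{\rm out}$. Given the clues and an independent reservoir of size $D+\Gamma$, Alg. 1, which does not know $u$, outputs $n$ bits within total variation distance $O(nKe^{-\ell})$ of independent coins with biases $\pi_i(P_iu)$.*

### 4.1 Motivation

Two natural approaches fall short. If we estimate $u$ and toss coins with the estimated biases, the estimation noise adds to the natural noise of the coins, so the output fluctuates too much. If we treat the sum of all clues as Gaussian, we incur an error in each of $K$ directions, and these errors accumulate.

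Our intuition is to correct the error after every item, while it is still local. We withdraw a small piece of the reservoir, of size $s^2$, and use it for one item. The piece is then Gaussian up to a relative error of about $s^{-3}$, which rejection sampling removes. A rejection destroys only that piece, so the expected loss is about $s^2\cdot s^{-3}$ per item.

### 4.2 Conversion Algorithm

Put $s=\ell^3$ and $\eta=\sqrt\ell/s=\ell^{-5/2}$. Fix an item and drop its index. Note that $\|v\|_\infty\le1/s$.

**Reservoir Operations** Let $X'\sim G(\Sigma')$ and $x\sim N(\Sigma_0v,\Sigma_0)$ be independent. Then
$$X'+P^\top x\sim G(\Sigma'+P^\top\Sigma_0P).$$
We call this *merging*. The density of $(X',x)$ relative to its law at $u=0$ is proportional to $\exp(u\cdot(X'+P^\top x))$. Hence the conditional law of $(X',x)$ given the sum does not depend on $u$, and merging can be reversed exactly.

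In particular, if $X\sim G(\Sigma)$ and $\Sigma\succeq s^2P^\top P$, we can *withdraw* $x\sim N(s^2v,s^2I)$ and keep an independent reservoir of size $\Sigma-s^2P^\top P$.

**Cleaning** Let $\phi$ be the density of $N(0,s^2I)$, and let $\mathcal B=\{x:|x|\le3s\sqrt\ell\}$. Write $y=x/s^2$, so that $|y|\le3\eta$ on $\mathcal B$. For a vector $\mu$ and a symmetric matrix $H$, put
$$\Psi_{\mu,H}(x)=1+\mu\cdot y+\tfrac12\big\langle\mu\mu^\top+H,\ yy^\top-s^{-2}I\big\rangle .$$

LEMMA 4.2. *Let $\mu,H=O(1)$ and $\Sigma=s^2I+H$. Suppose that $x$ is supported on $\mathcal B$ with density proportional to $\phi(x)h(x)e^{v\cdot x}$, where $h$ is known and $h=\Psi_{\mu,H}+O(\eta^3)$ on $\mathcal B$. Then a test that does not use $v$ accepts $x$ with probability $1-O(\eta^3)$. Given acceptance, $x-\mu$ is within total variation distance $e^{-\ell}$ of $N(\Sigma v,\Sigma)$.*

PROOF. Let $h^*$ be the density of $N(\mu,\Sigma)$ divided by $\phi$. Since $\Sigma^{-1}=s^{-2}I-s^{-4}H+O(s^{-6})$, on $\mathcal B$ we have
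$$\ln h^*=\mu\cdot y+\tfrac12y^\top Hy-\frac{|\mu|^2+\mathrm{tr}\,H}{2s^2}+O(\eta^3).$$
Exponentiating gives $h^*=\Psi_{\mu,H}+O(\eta^3)$, so $h^*/h=1+O(\eta^3)$.

Accept with probability $(h^*/h)(x)/\sup_{\mathcal B}(h^*/h)$. The accepted density is proportional to $\phi h^*e^{v\cdot x}$ on $\mathcal B$. This is $N(\mu+\Sigma v,\Sigma)$ conditioned on $\mathcal B$. As $|\mu+\Sigma v|=O(s)$, that Gaussian has mass at most $e^{-\ell}$ outside $\mathcal B$. □

**Depositing a Clue** Adding a clue to a piece enlarges the piece by the clue's information.

LEMMA 4.3. *Given $x\sim N(s^2v,s^2I)$ and an independent clue $\xi$, a procedure that does not use $v$ rejects with probability $O(\eta^3)$. Otherwise, it returns a vector whose conditional law is within $e^{-\ell}$ of $N(\Sigma v,\Sigma)$, where $\Sigma=s^2I+\mathrm{Cov}(\nu)$.*

PROOF. Replace $x$ by $x+\xi$. The new density is proportional to $\phi(x)h(x)e^{v\cdot x}$, where
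$$h(x)=\int\exp\Big(y\cdot\xi-\frac{|\xi|^2}{2s^2}\Big)\nu(d\xi).$$
On $\mathcal B$, apply Taylor's theorem to $a\mapsto\exp(a\,y\cdot\xi-a^2|\xi|^2/2s^2)$ on $[0,1]$. Its third derivative is $O(\eta^3(1+|\xi|)^6e^{|\xi|})$. So the integrand equals
$$1+y\cdot\xi+\tfrac12\big((y\cdot\xi)^2-|\xi|^2/s^2\big)+O(\eta^3e^{2|\xi|}).$$
Thus $h=\Psi_{\mu,H}+O(\eta^3)$, where $\mu$ and $H$ are the mean and covariance of $\nu$. Reject if $x\notin\mathcal B$, which has probability at most $e^{-\ell}$. Otherwise, apply Lemma 4.2. □

**Tossing a Coin** The key observation is that a piece survives being used for a coin. Given the outcome, its law is still an exponential family in $v$, so it can be cleaned. Write $\pi^1=\pi$, $\pi^0=1-\pi$ and $H_z=\nabla^2\ln\pi^z(0)$.

LEMMA 4.4. *Given $x\sim N(s^2v,s^2I)$, a procedure that does not use $v$ outputs a bit $z$ with $\Pr[z=1]=\pi(v)+O(e^{-\ell})$. Given $z$, it rejects the piece with probability $O(\eta^3)$. Otherwise, it also returns a vector whose conditional law is within $e^{-\ell}$ of $N(\Sigma v,\Sigma)$, where $\Sigma=s^2I+H_z$.*

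PROOF. Expand $\pi(v)=\sum_\alpha a_\alpha v^\alpha$. Cauchy's estimates give $|a_\alpha|\le B^{|\alpha|+1}$, and there are at most $d^j$ multi-indices of degree $j$. Using the probabilists' Hermite polynomials, put
$$g(x)=\sum_{|\alpha|\le\ell}a_\alpha s^{-|\alpha|}\mathrm{He}_\alpha(x/s).$$
Since $\mathbb E\,\mathrm{He}_\alpha(x/s)=(sv)^\alpha$, we have $|\mathbb Eg-\pi(v)|\le B\sum_{j>\ell}(dB/s)^j\le e^{-\ell}$.

First, we control $g$ on $\mathcal B$. The identity $\mathrm{He}_j(w)=\mathbb E(w+iZ)^j$, with $Z$ standard normal, gives $|\mathrm{He}_j(w)|\le(|w|+\sqrt j)^j$. So on $\mathcal B$, the terms of degree $j$ total at most $B(4dB\eta)^j$. Hence $g=\pi(0)+O(\eta)\in(0,1)$ there. Put $g^1=g$ and $g^0=1-g$. Writing out the terms of degree at most 2 gives
$$g^z/\pi^z(0)=\Psi_{\mu_z,H_z}+O(\eta^3),\qquad\mu_z=\nabla\ln\pi^z(0).$$

Second, we control $g$ outside $\mathcal B$. At $v=0$, orthogonality gives $\mathbb E_0g^2=\sum_{|\alpha|\le\ell}a_\alpha^2\,\alpha!\,s^{-2|\alpha|}=O(1)$. By a change of measure and the Cauchy–Schwarz inequality,
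$$\big|\mathbb E_v[g\,1_{x\notin\mathcal B}]\big|^2\le\mathbb E_0g^2\cdot e^{s^2|v|^2}\Pr\nolimits_{2v}[x\notin\mathcal B]=O(e^{-4\ell}).$$

Now the procedure is as follows. If $x\notin\mathcal B$, output $z=0$ and reject. Otherwise, output $z=1$ with probability $g(x)$. The bias is $\pi(v)+O(e^{-\ell})$. Given $z$ and $x\in\mathcal B$, the density of $x$ is proportional to $\phi\,g^ze^{v\cdot x}$, so Lemma 4.2 applies. □

**Algorithm 1** Convert(clues, reservoir)

```
for i = 1 → n do
    withdraw a piece for item i and deposit clue i (Lemma 4.3);
    if the piece is not rejected, merge it back;
end for
for i = 1 → n do
    withdraw a piece for item i and toss coin z_i (L. 4.4);
    if the piece is not rejected, merge it back;
end for
return z_1, ..., z_n;     // abort if a withdrawal is impossible
```

PROOF OF THEOREM 4.1. Let $W$ be diagonal, with $W_{kk}$ equal to $\ell^{16}$ plus the sum of the absolute entries in column $k$ of all the $P_i$. Put $\tau=\ell^{-5/4}$ and $\Gamma=\tau W$. The trace bound follows. A row $p$ with $\|p\|_1\le1$ satisfies $(p\cdot w)^2\le\sum_k|p_k|w_k^2$ for every vector $w$. Hence
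$$\sum_iP_i^\top P_i\preceq W,\qquad\|P_iW^{-1}P_i^\top\|\le d\ell^{-16}.\tag{2}$$

*Ideal process.* Modify each of the $2n$ steps so that its coin has exactly the requested bias and its returned piece is exactly Gaussian, keeping the conditional rejection probabilities. We make these changes one step at a time, starting with the first. By Lemmas 4.3 and 4.4, they alter the output law by $O(ne^{-\ell})$ in total.

In the ideal process, given all earlier bits and rejections, the reservoir has law $G(\Sigma)$ for its current size $\Sigma$. So every withdrawn piece has the same conditional law regardless of the past. We may therefore draw the bits and rejections of all $2n$ steps in advance, independently across steps. It remains to bound the probability of an abort.

*Expected change.* A step for item $i$ changes $\Sigma$ by $P_i^\top\Xi P_i$. Here $\Xi=-s^2I$ after a rejection. Otherwise, $\Xi$ is $\mathrm{Cov}(\nu_i)$ for a deposit and $H_z$ for a toss. We have $s^2\eta^3=\ell^{-3/2}$ and $\pi(v)=\pi(0)+O(1/s)$. Moreover, at $v=0$,
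$$\sum_z\pi^zH_z=-\frac{\nabla\pi\nabla\pi^\top}{\pi(1-\pi)}.$$
Thus, up to $O(\ell^{-3/2})$ in norm, $\mathbb E\,\Xi$ is the information of the clue or minus the information of the coin. All deposits come first, and $D+J_{\rm in}\succeq J_{\rm out}$. By Eq. 2, after any number of steps,
$$\mathbb E\,\Sigma\succeq\tau W-O(\ell^{-3/2})W\succeq\tfrac23\tau W.$$

*Fluctuations.* We use the matrix Hoeffding inequality [20, Thm. 1.3]. If $X_j$ are independent, centered, symmetric $K\times K$ matrices with $X_j^2\preceq B_j$ for fixed $B_j$, then
$$\Pr\Big[\lambda_{\min}\Big(\sum_jX_j\Big)\le-a\Big]\le K\exp\Big(-\frac{a^2}{8\|\sum_jB_j\|}\Big).$$
Take $X_j=W^{-1/2}P_i^\top(\Xi-\mathbb E\,\Xi)P_iW^{-1/2}$. By Eq. 2,
$$X_j^2\preceq O(s^4\ell^{-16})\,W^{-1/2}P_i^\top P_iW^{-1/2},$$
and these bounds sum to at most $O(\ell^{-4})I$. With $a=\tau/3$, the failure probability at a given time is at most $K\exp(-\Omega(\ell^{3/2}))\le Ke^{-\ell}$.

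So, except with probability $2nKe^{-\ell}$, we always have $\Sigma\succeq\tau W/3$. By Eq. 2, this dominates every $s^2P_i^\top P_i$, and no abort occurs. □

## 5. TWEET SAMPLING PROBLEM

We now prove the two main theorems.

### 5.1 Tweet Sampling Algorithm

Here constants may depend on $L,\rho_0,\rho,\delta$, and $\ell$ is sufficiently large. "With high probability" means except with probability $\mathrm{poly}(n,\ell)e^{-\ell}$. Put
$$\zeta=\frac{\delta}{8L},\qquad\beta=\frac{\delta}{40L},\qquad\kappa=\frac{\zeta^2}4,\qquad r_+=r+\kappa,\qquad\rho_+=\frac{r_+}{1+r_+}.$$

**Rounding the Plan** Choose a constant $z_0$ so that $b=Lz_0+r$ satisfies $e^{z_0}-1\ge b+b^2/\kappa$. Let $\mathcal G$ consist of the plans whose entries are multiples of $\zeta$ in $[\zeta,z_0+2\zeta]$ and which satisfy $\theta(A)\ge r_++\zeta/2$ for all $A\in\mathcal A$. The sampler knows $\mathcal G$, and $|\mathcal G|=e^{O(K)}$.

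LEMMA 5.1. *Some plan in $\mathcal G$ costs at most $\mathrm{OPT}+\delta n/4$ and satisfies (C2) with $r_+$ in place of $r$.*

PROOF. Take an optimal plan and cap its entries at $z_0$. Call the result $\lambda$. Condition (C1) survives, because $e^{z_0}-1\ge r$. The positive semidefinite form
$$N(f)=\sum_k\lambda_kn_k\bar f_k^{\,2}+r\sum_t(f_t-\bar f)^2$$
is at most $b|f|^2$.

Write $f=g+h$, where $h$ is the restriction of $f$ to the tweets containing a capped keyword. Capping does not affect (C2) for $g$, so $N(g)\le\sum_t\theta_tg_t^2$. On the support of $h$, we have $\theta_t\ge b+b^2/\kappa$. Hence
$$N(f)\le N(g)+2b|g||h|+b|h|^2\le\sum_t\theta_tf_t^2+\kappa|f|^2 .$$

Now raise each entry by between $\zeta$ and $2\zeta$, to a multiple of $\zeta$. This costs at most $2\zeta Ln=\delta n/4$. Each $\theta(A)$ grows by at least $\zeta$. By Eq. 1 and $\psi'(y)\ge y$, the form $Q_\lambda(f)$ grows by at least $2\kappa|f|^2$. □

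**Information Surplus** Fix $\lambda\in\mathcal G$. For a tweet $t$, we use coordinates $v_0$ and $v_k$, $k\in M(t)$. Draw independent Poisson$(\lambda_k)$ counts for $k\in M(t)$ and an independent bit of bias $\rho_0$. Let $\nu_t$ be the law of the counts, conditioned on the bit or some count being nonzero. Set coordinate 0 of this vector to zero. Define
$$q_t(v)=1-(1-\rho_0)\exp\Big(-\sum_{k\in M(t)}\lambda_ke^{v_k}\Big),\qquad\pi_t(v)=\frac{\rho_+e^{v_0}}{q_t(v)}.$$
The rates are bounded, $q_t\ge\rho_+$, and $q_t-\rho_+$ is bounded below. So $\nu_t$ and $\pi_t$ meet the assumptions of Sec. 4 with $d=L+1$ and a constant $B$.

We will set $v_k=u_k$ and $v_0=c\cdot u$ for a vector $c$ with $\|c\|_1\le1$. The coordinate $v_0$ exploits the fact that the common inclusion probability need not be known.

Let $F_t$ be the information of this clue minus that of this coin, viewed as a quadratic form on $\mathbb R^{K+1}$. For any such form $F$, let $F[c]$ denote the form $u\mapsto F(c\cdot u,u)$ on $\mathbb R^K$. Put $F^\lambda=\sum_tq_tF_t$.

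LEMMA 5.2. *If $\lambda\in\mathcal G$ satisfies (C2) with $r_+$, then $F^\lambda[c]\succeq0$ for some $c$ with $\|c\|_1\le1$.*

PROOF. For an arbitrary $u\in\mathbb R^K$, put
$$U_t=\sum_{k\in M(t)}\lambda_ku_k,\qquad U'_t=\sum_{k\in M(t)}\lambda_ku_k^2,\qquad\omega_t=\frac{r_+\theta_t}{\theta_t-r_+}.$$
Under $\nu_t$, the variance of $u\cdot\xi$ is $(U'_t+U_t^2)/q_t-U_t^2/q_t^2$. The derivative of $\ln\pi_t$ at 0 in the direction $(v_0,u)$ is $v_0-U_t/\theta_t$. Therefore
$$q_tF_t(v_0,u)=U'_t-\frac{U_t^2}{\theta_t}-\omega_t\Big(v_0-\frac{U_t}{\theta_t}\Big)^2.\tag{3}$$

Let $v_0$ be the average of the $U_t/\theta_t$ with weights $\omega_t$. This has the form $c\cdot u$, and $\|c\|_1\le1$ because $\lambda(t)\le\theta_t$. Put $f_t=(U_t-r_+v_0)/(\theta_t-r_+)$. Then
$$f_t-v_0=\frac{\omega_t}{r_+}\Big(\frac{U_t}{\theta_t}-v_0\Big),$$
so $\bar f=v_0$. Substitution shows that Eq. 3 equals $U'_t-2f_tU_t+\theta_tf_t^2-r_+(f_t-v_0)^2$. Summing over $t$ gives
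$$F^\lambda[c](u)=Q_\lambda(f)-r_+\sum_t(f_t-\bar f)^2+\sum_k\lambda_kn_k(u_k-\bar f_k)^2\ \ge0.\qquad\square$$

**Deficit** The surplus of the tweets we actually see need not be positive semidefinite. For a symmetric matrix $F$, define
$$\mathrm{def}(F)=\min\{\mathrm{tr}\,D:\ D\succeq0\text{ diagonal},\ F+D\succeq0\},\qquad\|F\|_\square=\max_{\|x\|_\infty,\|y\|_\infty\le1}|x^\top Fy|.$$
By semidefinite duality, $\mathrm{def}(F)$ is the maximum of $-\langle F,X\rangle$ over $X\succeq0$ with all $X_{kk}\le1$. Grothendieck's inequality (see [1]) states that $|\sum_{k,k'}F_{kk'}\langle x_k,y_{k'}\rangle|\le2\|F\|_\square$ for vectors of length at most 1. Thus $\mathrm{def}(F)\le2\|F\|_\square$. The deficit is subadditive, and $\|F[c]\|_\square\le\|F\|_\square$. So
$$\mathrm{def}(F[c])\le\mathrm{def}(F'[c])+2\|F-F'\|_\square.\tag{4}$$

**Starting the Reservoir** We can also buy information directly, at a high unit price. This pays for the deficit and for $\Gamma$.

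LEMMA 5.3. *With high probability, the following hold.*

1. *With $O(n/\ell+K\ell^9)$ calls, we obtain estimates $\hat n_k$ such that $u_k=\ln(\hat n_k/n_k)$ satisfies $|u_k|\le\ell^{-3}$ for all $k$.*
2. *Given such estimates and a diagonal $\Sigma\succeq0$, we can draw from $G(\Sigma)$ up to total variation error $(16\ell\,\mathrm{tr}\,\Sigma+K)e^{-\ell}$, using $8\beta Ln+O(\ell\,\mathrm{tr}\,\Sigma+K\ell)$ calls.*

PROOF. Fix $k$. Until half of $V(k)$ has been seen, each call returns a new tweet with probability at least $\frac12$.

For part 1, try $a=1,2,4,\dots$. Make $a$ calls, and let $Z$ be the set of tweets returned. Make $a$ more calls, and let $X$ count those that land in $Z$. Stop when $X\ge\ell^8$, and return $\hat n_k=a|Z|/X$.

Given $Z$, the count $X$ is binomial with mean $a|Z|/n_k$. By Chernoff bounds, the relative error at stopping is $O(\sqrt{\ell/\ell^8})$. Also, $|Z|\ge\min(a,n_k)/4$ once $a\ge\ell^8$. So we stop with $a=O(\ell^8+\ell^4\sqrt{n_k})=O(n_k/\ell+\ell^9)$.

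For part 2, collect a set $Z$ of $\lceil\beta\hat n_k\rceil$ distinct tweets of $V(k)$, using $8\beta n_k+O(\ell)$ calls. Say that a further call is *heads* if it lands in $Z$ and an independent fair bit is 1. The probability of heads is $p=p_0e^{u_k}$, where $p_0=|Z|/(2\hat n_k)\in[\beta/2,1]$ is known.

For $a\in[0,1]$, we toss a $p^a$-coin by a known method [18]. In round $j=1,2,\dots$, return 1 on heads, and otherwise return 0 with probability $a/j$. By the binomial series, the probability of 1 is
$$\sum_{j\ge0}p(1-p)^j\prod_{i=1}^j(1-a/i)=p^a.$$

For $0<w\le1/(16\ell)$, propose $x\sim N(0,w)$. Discard it if $|x|>\frac12$. Otherwise, discard it with probability $1-p_0^{1/2-x}$. If it survives, accept it with probability $p^{1/2+x}$. The first accepted proposal has law $N(wu_k,w)$ conditioned on $|x|\le\frac12$, which is within $e^{-\ell}$ of $N(wu_k,w)$.

Summing $\lceil16\ell\,\Sigma_{kk}\rceil$ such variables gives coordinate $k$. Every heads causes an acceptance, and $p\ge\beta/4$. A Chernoff bound gives the number of calls. □

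**Sampling Algorithm** Alg. 2 puts the parts together. To estimate $F^\lambda$, it makes $j_k=\lceil\beta\hat n_k\rceil$ calls on each keyword and sets
$$\hat F^\lambda=\sum_k\frac{\hat n_k}{j_k}\sum_{t\text{ drawn for }k}\frac{q_tF_t}{|M(t)|},$$
counting draws with multiplicity. Every line of the algorithm uses fresh calls.

**Algorithm 2** TweetSample($\rho,\ell$)

1. Estimate the volumes by Lemma 5.3. If $\sum_k\hat n_k\le\ell^2$, call each keyword $\lceil\ell^4\rceil$ times and return all tweets seen.
2. Make the calls that define $\hat F^\lambda$.
3. Choose $\lambda\in\mathcal G$ and $\|c\|_1\le1$ to minimize $\sum_k\lambda_k\hat n_k+\ell^2\,\mathrm{def}(\hat F^\lambda[c])$.
4. Call the sample API, and make Poisson$(\lambda_k\hat n_k)$ calls on each $k$. Let $Y$ be the set of tweets seen in this line. Let $\xi_t$ record how often each keyword returned $t$.
5. Put $F_Y=\sum_{t\in Y}F_t$, and let $D$ attain $\mathrm{def}(F_Y[c])$. Buy a reservoir of size $D+\Gamma$, with $\Gamma$ as in Theorem 4.1 for the items $t\in Y$.
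6. Run Alg. 1, and return the tweets of $Y$ whose coin is 1.

PROOF OF THEOREM 3.1. Assume that the estimates in line 1 are accurate. If the algorithm returns there, it outputs all of $T$ with high probability, within the stated cost. Otherwise, $n\ge\ell^2/(2L)$.

*Correctness.* Condition on lines 1–3. In line 4, keyword $k$ returns each $t\in V(k)$ an independent Poisson$(\lambda_ke^{u_k})$ number of times. So the tweets enter $Y$ independently, with probabilities $q_t(u)$.

Given $Y$, the $\xi_t$ are independent, with laws proportional to $e^{u\cdot\xi}\nu_t(d\xi)$. Let $P_t$ have the rows $c^\top$ and $e_k^\top$, $k\in M(t)$. Then $J_{\rm in}-J_{\rm out}=F_Y[c]$. The matrices $D$ and $\Gamma$ depend on line 4 only through $Y$, and their traces are polynomial in $n$ and $\ell$.

By Theorem 4.1 and Lemma 5.3, up to error $\mathrm{poly}(n,\ell)e^{-\ell}$, each tweet is output independently with probability
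$$q_t(u)\,\pi_t(P_tu)=\rho_+e^{c\cdot u}.$$
This value is the same for all tweets, so such a set is uniform given its size. It exceeds $\rho$ by a positive constant, so the size is at least $\rho n$ with high probability. A mixture of $\rho$-samples is a $\rho$-sample, so we may remove the conditioning.

*Cost.* For sign vectors $x$ and $y$, the quantity $x^\top\hat F^\lambda y$ is a sum of $O(n)$ independent terms of size $O(1)$. Its mean is $x^\top F^\lambda y+O(n\ell^{-3})$. Apply Hoeffding's inequality and a union bound over the $e^{O(K)}$ choices of $\lambda,x,y$. With high probability, all $\lambda\in\mathcal G$ satisfy
$$\|\hat F^\lambda-F^\lambda\|_\square\le\Delta,\qquad\Delta=O\big(n\ell^{-3}+\sqrt{n(K+\ell)}\big)=O(n\ell^{-3}+K\ell^4).$$
The same argument gives $\|F_Y-F^\lambda\|_\square\le\Delta$ for the chosen plan.

By Lemmas 5.1 and 5.2 and Eq. 4, the minimum in line 3 is at most
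$$\mathrm{OPT}+\delta n/4+O(n/\ell+K\ell^6).$$
Line 4 makes at most $\sum_k\lambda_k\hat n_k+O(n/\ell+\ell^2)$ calls. By Eq. 4, $\mathrm{tr}\,D\le\mathrm{def}(\hat F^\lambda[c])+4\Delta$. So line 5 makes at most
$$8\beta Ln+\ell^2\,\mathrm{def}(\hat F^\lambda[c])+O(n\ell^{-1/4}+K\ell^{16})$$
calls. Lines 1 and 2 make at most $2\beta Ln+O(n/\ell+K\ell^9)$ calls.

The total is at most $\mathrm{OPT}+\delta n/2+O(n\ell^{-1/4}+K\ell^{16})$. For large $C$, this is within the stated bound, and all failure probabilities together are below $\varepsilon$. □

### 5.2 Lower Bound

Our intuition is that a cheap sampler cannot tell the corpus from a slightly perturbed one as well as its own output would.

PROOF OF THEOREM 3.2. Call $M(t)$ the *type* of $t$. Condition (C2) can be written as
$$\sum_t(\theta_t-r)f_t^2-\sum_k\lambda_kn_k\bar f_k^{\,2}+rn\bar f^{\,2}\ge0 .$$
Under (C1), averaging $f$ within types does not increase the first sum and leaves the other terms unchanged. So it is enough to test functions of the type. Sufficiency therefore depends only on the type frequencies, and $\mathrm{OPT}(T_j)=j\cdot\mathrm{OPT}(T_1)$.

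*Removing adaptivity.* Suppose that the theorem fails along a subsequence, and write $T=T_j$. The plans of cost at most $\mathrm{OPT}(T)-\delta n$ form a compact set of insufficient plans, which does not depend on $j$. Insufficiency is an open condition, so each of these plans lies strictly below another insufficient plan in every coordinate. By compactness, finitely many insufficient plans dominate them all.

Passing to a subsequence, we obtain one insufficient plan $\lambda$ and a constant $\gamma>0$ with the following property. With probability at least $\gamma$, the sampler halts after at most $m_k=\lfloor\lambda_kn_k\rfloor$ calls on each $k$.

Draw the free sample and $m_k$ answers for each $k$ in advance. We call these data the *record*. Let $E$ be the event that the sampler halts using only the record, so $\Pr_T[E]\ge\gamma$. We use the same $m_k$ on other corpora.

*Case 1: (C1) fails.* Let $q(A)<\rho$. Form $T'$ by adding $i$ tweets of type $A$, with $i$ fixed. The record misses all of them with probability $(1-q(A))^i+o(1)$. Given this, it has exactly the same law as under $T$.

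So the output misses these tweets with probability at least $\gamma(1-q(A))^i-o(1)$. A $\rho$-sample misses them with probability at most $(1-\rho)^i$. For large $i$, this is a contradiction.

*Case 2: (C1) holds and (C2) fails.* Take a violating function $f$ of the type, and put
$$Q=Q_\lambda(f)/n,\qquad\sigma^2=\frac1n\sum_t(f_t-\bar f)^2.$$
These numbers do not depend on $j$, and $0\le Q<r\sigma^2$. Let $n_A$ count the tweets of type $A$. Fix a large $h$. Form $T'$ by changing each positive $n_A$ by $\Delta_A=\lfloor hf_An_A/\sqrt n\rfloor$. Below, the constants in $O(h)$ do not depend on $h$, and $o(1)$ refers to $j\to\infty$ with $h$ fixed.

Suppose that the record contains $d_A$ distinct tweets of type $A$. A call on $k$ returns a specified old tweet of $V(k)$ with probability $1/n_k$. It returns a new tweet of type $A\ni k$ with probability equal to the number of unseen tweets of that type divided by $n_k$. Including the free sample, the likelihood of the record is proportional to
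$$(1-\rho_0)^n\prod_A\frac{n_A!}{(n_A-d_A)!}\prod_kn_k^{-m_k}.\tag{5}$$

Under $T$, the count $d_A$ has mean $q(A)n_A+O(1)$. Its variance is $O(n)$ by the Efron–Stein inequality, since each independent draw changes it by at most 1. The mean of $f$ over a $\rho$-sample has expectation $\bar f$ and variance $O(1/n)$. Hence there is a constant $b$, independent of $h$, for which the following event $E'$ has probability at least $\gamma/2-o(1)$ under $T$:

- $E$ occurs;
- $|d_A-q(A)n_A|\le b\sqrt n$ for all $A$;
- the mean of $f$ over the output is at most $\bar f+b/\sqrt n$.

Put $\Delta_k=\sum_{A\ni k}\Delta_A$. On $E'$, Eq. 5 and Stirling's formula show that the log-likelihood ratio of $T'$ to $T$ is
$$\sum_A\Big[\Delta_A\ln\frac{(1-\rho_0)n_A}{n_A-d_A}-\frac{\theta(A)\Delta_A^2}{2n_A}\Big]-\sum_k\lambda_k\Big[\Delta_k-\frac{\Delta_k^2}{2n_k}\Big]+o(1).$$
The logarithm equals $\lambda(A)+O(1/\sqrt n)$, so the linear terms cancel up to $O(h)$. The quadratic terms equal $-h^2Q/2+o(1)$. Therefore
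$$\liminf\ \Pr\nolimits_{T'}[E']\ge\frac\gamma2\exp\big(-h^2Q/2-O(h)\big).\tag{6}$$

On the other hand, the mean of $f$ over $T'$ is $\bar f+h\sigma^2/\sqrt n+o(1/\sqrt n)$. We use the central limit theorem for sampling without replacement [13]. If the sampled fraction tends to $\rho'$, then $\sqrt n$ times the deviation of the sample mean tends to $N(0,\sigma^2(1-\rho')/\rho')$. For $\rho'\in[\rho,1]$, this variance is at most $\sigma^2/r$. By a subsequence argument, the resulting tail bound is uniform over the size of a $\rho$-sample.

Since the sampler's error on $T'$ tends to 0,
$$\limsup\ \Pr\nolimits_{T'}[E']\le\exp\Big(-\frac{r(h\sigma^2-b)^2}{2\sigma^2}\Big)=\exp\big(-h^2r\sigma^2/2+O(h)\big).\tag{7}$$
As $Q<r\sigma^2$, Eq. 6 and Eq. 7 contradict each other for large $h$. □

## 6. CASE STUDY

We evaluate the price in two cases, one for each source of information in Eq. 1. By Theorems 3.1 and 3.2, these values are the true first-order costs when the corpus is scaled up.

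### 6.1 Sampling without Mixing

Repeats alone are enough to sample from any corpus.

THEOREM 6.1. *If every set in $\mathcal A$ has exactly $L$ keywords, then $\mathrm{OPT}\le\Lambda n$, where $\Lambda>0$ solves*
$$\frac{e^\Lambda}{1-\rho_0}-\Lambda=\frac1{1-\rho}.$$
*If the corpus consists of $g$ equally frequent, pairwise disjoint types, then $\mathrm{OPT}\ge(1-1/g)\Lambda n$.*

PROOF. The plan $\lambda_k=\Lambda/L$ has $\theta(A)=r+\Lambda$ and $\psi(\lambda(t))=r$. So it is sufficient by Eq. 1, and it costs $\Lambda n$.

For the second claim, note that a plan costs $\sum_t\lambda(t)$. Suppose that two types both have $\lambda(t)<\Lambda$. Let $f$ be $1$ on one of them, $-1$ on the other, and 0 elsewhere. The overlap term vanishes and $\bar f=0$, so (C2) fails. □

For $\rho_0=1\%$ and $\rho=2\%$, we get $\Lambda\approx0.1305$, or about 13 calls per additional tweet. With no free sample, $\Lambda\sim\sqrt{2\rho}$ as $\rho\to0$. So a small fixed fraction $N=\rho n$ of the corpus costs about $\sqrt{2Nn}$ calls in the worst case.

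### 6.2 Sampling with Mixing

For thin samples, repeats are rare and overlaps take over. Given rates $x\in[0,\infty)^K$, consider the following continuous-time walk. At tweet $t$, each $k\in M(t)$ fires at rate $x_k$ and moves the walk to Filter$(k)$. Equal rates give the moves of the tweet graph of [17] without teleports.

This walk is reversible for the uniform distribution. At stationarity, it makes $\sum_kx_kn_k/n$ calls per unit time. Its Dirichlet form is
$$\frac1n\sum_kx_k\sum_{t\in V(k)}(f_t-\bar f_k)^2.$$
Call $x$ *admissible* if the spectral gap is at least 1 and $\sum_{k\in A}x_k\ge1$ for all $A\in\mathcal A$. Let $R(T)$ be the least number of calls per unit time over admissible rates. This is a fastest-mixing semidefinite program of the kind studied in [19], and it is finite when the tweet graph is connected.

THEOREM 6.2. *Let the tweet graph be connected, and put $r_0=\rho_0/(1-\rho_0)$. Then $\mathrm{OPT}\le(r-r_0)\,nR(T)$. For fixed type frequencies,*
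$$\frac{\mathrm{OPT}}{(\rho-\rho_0)n}\to R(T)\qquad\text{as }\rho\to0.$$

PROOF. Let $x$ attain $R(T)$. Since $\psi\ge r_0$ and $\theta(A)\ge r_0+\lambda(A)$, the plan $\lambda=(r-r_0)x$ is sufficient. This proves the first claim.

An optimal plan thus has entries $O(r-r_0)$, so $\psi(\lambda(t))=r_0+O(r(r-r_0))$. Applying (C2) to functions with $\bar f=0$ shows that the rates $\lambda$ have spectral gap at least $(r-r_0)(1-O(r))$. Condition (C1) gives
$$\lambda(A)\ge\ln\frac{1+r}{1+r_0}\ge\frac{r-r_0}{1+r}.$$
Hence $(1+O(r))\lambda/(r-r_0)$ is admissible. Finally, $(r-r_0)/(\rho-\rho_0)\to1$. □

The standard analysis of a random walk pays a relaxation time multiplied by a logarithmic factor for each nearly independent sample. In this limit, our sampler removes that factor, and no sampler does better.

## 7. CONCLUSION

In this paper, we studied the cost of enlarging a uniform sample with keyword filters. First, we gave a formula for the price that accounts for both overlaps and repeats. Second, we proved that Fisher information can be converted into independent coins with almost no loss when each item depends on few parameters, even if the total number of parameters is nearly linear. Third, for bounded tweet length and fixed sampling fractions, we gave a sampler that pays the price up to $\delta n+K\,\mathrm{polylog}(n/\varepsilon)$. Fourth, we showed that the price is optimal to first order for every fixed corpus that is scaled up. We leave open whether the lower bound persists when $K$ grows with $n$, and whether a near-optimal plan can be found in polynomial time.
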